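\documentclass[10pt]{article}
\usepackage{fullpage,mathpazo,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Last-Iterate Convergence for Constrained MDPs:\\ A Short Proof via a Single Potential}
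\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discounted constrained Markov decision processes, with the goal of computing one policy that is nearly optimal and nearly feasible. Lu, Lin, Chen and Vaswani (2026) analyzed regularized dual descent with $K$ entropy-regularized natural policy gradient steps per dual update. They proved that, given an accurate initial policy, it finds such a policy in $\tO(1/\eps^{2+3/2^K})$ gradient evaluations with no coverage assumption. We give a short, self-contained proof of a stronger statement. The proof rests on the observation that the square root of a policy's soft sub-optimality is Lipschitz in the dual variable. This fact yields a contracting potential, and it also converts the potential into bounds on the reward and the constraints. We find that the same algorithm needs only $\tO(1/\eps^2)$ evaluations for every fixed $K$, including the primal-dual case $K=1$, from any initial policy. The argument extends to linear function approximation.
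\end{abstract}

\section{Introduction}
A reinforcement learning agent must often meet requirements on safety or resources while it maximizes reward. Constrained Markov decision processes (CMDPs) express these requirements as lower bounds on additional value functions~\citep{altman}. Primal-dual (\texttt{PD}) methods solve a CMDP by alternating one policy update with one update of the Lagrange multipliers. Their classical guarantees concern a mixture of all the iterates~\citep{ding20}, whereas one would like to deploy only the last. Dual descent (\texttt{DD}) methods do certify a single policy, but they solve an entropy-regularized MDP accurately before each dual update~\citep{ying}.

\citet{lu} connected the two families by truncating the inner loop of \texttt{DD} to $K$ steps of entropy-regularized natural policy gradient (\texttt{E-NPG})~\citep{cen}. Their main result, Theorem~4, is a last-iterate rate of $\tO(1/\eps^{2+3/2^K})$ that places no condition on the initial state distribution (see Table~\ref{tab}). Theirs is the only proof we know of. It has three costs: (i) it moves between errors in values, log-policies and dual gradients, with a separate estimate for each passage; (ii) it relies on local quadratic convergence, and so needs a warm start and an induction that keeps the iterates in a basin; and (iii) it bounds each dual step by its worst-case length, which forces a small step-size. We avoid all three without changing the algorithm.

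\begin{table}[h]
\centering\small
\begin{tabular}{lccl}
\toprule
Result & Inner steps & Rate & Requirements \& Caveats\\
\midrule
\multicolumn{4}{l}{\textit{Tabular policies}}\\
\citet{ying} & $\tO(1)$ & $\tO(1/\eps^2)$ & Coverage\\
\citet{ding23} & $1$ & $\tO(1/\eps^6)$ & One constraint, restricted simplex\\
\citet[Theorem 2]{lu} & $\cO(\ln(1/\eps))$ & $\tO(1/\eps^2)$ & --\\
\citet[Theorem 3]{lu} & $1$ & $\tO(1/\eps^5)$ & --\\
\citet[Theorem 4]{lu} & any fixed $K$ & $\tO(1/\eps^{2+3/2^K})$ & Warm start\\
\textbf{Theorem~\ref{thm:main} (ours)} & any fixed $K$ & $\tO(1/\eps^2)$ & --\\
\midrule
\multicolumn{4}{l}{\textit{Log-linear policies}}\\
\citet[Corollary 1]{lu} & any fixed $K$ & $\tO(1/\eps^{2+3/2^K})$ & Warm start, $\eps_{\rm bias}=\cO(\eps^4)$\\
\textbf{Corollary~\ref{cor:fa} (ours)} & any fixed $K$ & $\tO(1/\eps^2)$ & $\eps_{\rm bias}=\cO(\eps^3)$\\
\bottomrule
\end{tabular}
\caption{Policy gradient evaluations needed to obtain one $\cO(\eps)$-optimal policy, for the most closely related methods. Coverage means $\min_s\rho(s)>0$, and $\eps_{\rm bias}$ is the approximation error of the features.}
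\label{tab}
\end{table}

\paragraph{Contribution 1.} In Section~\ref{sec:analysis}, we derive the main theorem of \citet{lu} from three short lemmas about a single error measure. The only external results used are the basic properties of soft Bellman operators and Hoeffding's lemma. The proof never differentiates the dual function and never estimates the bias of a gradient.

\paragraph{Contribution 2.} The same proof allows a dual step-size of order $\eps$ for every $K$. For the \texttt{PD} method ($K=1$), this improves the rate from $\tO(1/\eps^{3.5})$ to $\tO(1/\eps^2)$. Neither the warm start nor the final recovery phase is needed.

\paragraph{Contribution 3.} In Appendix~\ref{app:fa}, we allow errors in policy evaluation, which add one term to the recursion. For log-linear policies we obtain the rate $\tO(1/\eps^2)$ under a weaker requirement on the features.

\section{Problem Formulation \& Background}
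A CMDP consists of a finite state set $\mathcal S$, a set $\mathcal A$ of $A$ actions, a transition kernel $\cP$, an initial distribution $\rho$, a discount factor $\gamma\in[0,1)$, rewards $r,c_1,\dots,c_m:\mathcal S\times\mathcal A\to[0,1]$ and thresholds $b\in\R^m_+$. We write $H\coloneqq 1/(1-\gamma)$, and $\norm{\cdot}$ is the Euclidean norm. Inequalities between functions hold pointwise.

For a stationary policy $\pi$, let $V^\pi_r(s)$ and $Q^\pi_r(s,a)$ be the expected discounted sum of $r$ starting from $s$ and from $(s,a)$ respectively, and let $V^\pi_r(\rho)\coloneqq\E_{s\sim\rho}V^\pi_r(s)$. The vectors $V^\pi_c(s),Q^\pi_c(s,a)\in[0,H]^m$ are defined in the same way from $c=(c_1,\dots,c_m)$. The constraint slack of $\pi$ is $g^\pi\coloneqq V^\pi_c(\rho)-b$.

\begin{problem}\label{prob}
Maximize $V^\pi_r(\rho)$ over all policies $\pi$ with $g^\pi_i\ge0$ for every $i\in[m]$.
\end{problem}

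Let $\pi^*$ be a solution. A policy $\pi$ is \emph{$\eps$-optimal} if $V^{\pi^*}_r(\rho)-V^\pi_r(\rho)\le\eps$ and $b_i-V^\pi_{c_i}(\rho)\le\eps$ for all $i$. As in \citet{lu}, the notation $\cO(\cdot)$ hides problem-dependent constants, $\tO(\cdot)$ also hides logarithms, and the only assumption is strict feasibility.

\begin{assumption}[Slater Condition]\label{ass}
Some policy $\bar\pi$ has $\zeta_i\coloneqq g^{\bar\pi}_i>0$ for every $i\in[m]$.
\end{assumption}

\section{Regularized Dual Descent}
We set up the regularized dual in Section~\ref{sec:dual} and recall the algorithm in Section~\ref{sec:alg}. Throughout, $\tau\in(0,1]$ is the entropy parameter and $\mu\in(0,1]$ is the dual regularization parameter.

\subsection{Constructing the Regularized Dual}\label{sec:dual}
For $\lambda\in\R^m$, let $R(\lambda)\coloneqq r+\ip{\lambda,c}$. It will be important that $\lambda$ may have negative entries here. With $\cH$ the Shannon entropy, define the soft value functions
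\[
V^\pi_\lambda(s)\coloneqq\E^\pi\Big[\sum_{h\ge0}\gamma^h\big(R(\lambda)(s_h,a_h)+\tau\cH(\pi(\cdot|s_h))\big)\,\Big|\,s_0=s\Big],
\qquad Q^\pi_\lambda\coloneqq R(\lambda)+\gamma\cP V^\pi_\lambda .
\]
The subscripts $r$ and $c$ always refer to values without entropy. Thus $V^\pi_r\le V^\pi_0\le V^\pi_r+\tau H\ln A$, and
\begin{equation}\label{eq:affine}
V^\pi_{\lambda+v}=V^\pi_\lambda+\ip{v,V^\pi_c},\qquad Q^\pi_{\lambda+v}=Q^\pi_\lambda+\ip{v,Q^\pi_c}\qquad\text{for all }v\in\R^m.
\end{equation}
For $W\in\R^{\mathcal S}$ and $q=R(\lambda)+\gamma\cP W$, the soft Bellman operators are
\[
(\cT^\pi_\lambda W)(s)\coloneqq\ip{\pi(\cdot|s),q(s,\cdot)}+\tau\cH(\pi(\cdot|s)),\qquad
(\cT_\lambda W)(s)\coloneqq\tau\ln\sum_a\exp(q(s,a)/\tau).
\]
They have the following standard properties for any real-valued reward~\citep{geist}.

\begin{proposition}\label{prop}
(a) $\cT^\pi_\lambda W\le\cT_\lambda W$, with equality when $\pi(\cdot|s)\propto\exp(q(s,\cdot)/\tau)$ for all $s$.
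(b) Both operators are monotone, and adding a constant $\xi$ to $W$ adds $\gamma\xi$ to the output. Hence they are $\gamma$-contractions in $\norm{\cdot}_\infty$. Their fixed points are $V^\pi_\lambda$ and $V^*_\lambda\coloneqq\max_\pi V^\pi_\lambda$ respectively.
(c) With $Q^*_\lambda\coloneqq R(\lambda)+\gamma\cP V^*_\lambda$, the policy $\pi^*_\lambda(a|s)\coloneqq\exp((Q^*_\lambda(s,a)-V^*_\lambda(s))/\tau)$ attains $V^*_\lambda$ at every state.
\end{proposition}

If $\cT$ is either operator, $V$ is its fixed point and $\xi\in\R$, then applying $\cT$ repeatedly and using (b) gives
\begin{equation}\label{eq:compare}
\cT W\le W+\xi\implies V\le W+H\xi,\qquad\qquad \cT W\ge W-\xi\implies V\ge W-H\xi .
\end{equation}

The regularized Lagrangian and its dual function are
\[
\cL(\pi,\lambda)\coloneqq V^\pi_0(\rho)+\ip{\lambda,g^\pi}+\tfrac\mu2\norm{\lambda}^2,\qquad \cD(\lambda)\coloneqq\max_\pi\cL(\pi,\lambda).
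\]
The function $\cD$ is finite and strongly convex, so it has a minimizer $\lambda^*$ over $\R^m_+$. Let $\cD^*\coloneqq\cD(\lambda^*)$. Then
\[
\ip{\lambda^*,\zeta}\le\cL(\bar\pi,\lambda^*)\le\cD^*\le\cD(0)\le H(1+\tau\ln A),
\]
and therefore
\begin{equation}\label{eq:bounded}
\lambda^*\in\Lambda\coloneqq\prod_{i=1}^m\Big[0,\frac{2H(1+\tau\ln A)}{\zeta_i}\Big],\qquad
\norm{\lambda^*}\le B\coloneqq\frac{H(1+\ln A)}{\min_i\zeta_i}.
\end{equation}
Since $\zeta_i\le H$, we have $B\ge1+\ln A$.

\subsection{Algorithm Design}\label{sec:alg}
Algorithm~\ref{alg} is Algorithm~1 of \citet{lu}, in the configuration of their Theorem~4. The inner solver is exact \texttt{E-NPG} with step-size $\eta=(1-\gamma)/\tau$. With this step-size, one update at $\lambda$ maps $\pi$ to
\begin{equation}\label{eq:npg}
\pi^+(a|s)\propto\exp\big(Q^\pi_\lambda(s,a)/\tau\big).
\end{equation}

\begin{algorithm}[h]
\caption{Inexact \texttt{DD} with \texttt{E-NPG}~\citep{lu}}\label{alg}
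\begin{algorithmic}[1]
\STATE \textbf{Input}: policy $\pi_{-1}$, $\lambda_0=0$, parameters $\tau,\mu$, step-size $\beta$, iteration counts $T,K,J$
\FOR{$t=0,\dots,T-1$}
\STATE Obtain $\pi_t$ from $\pi_{t-1}$ by $K$ updates~\eqref{eq:npg} at $\lambda_t$
\STATE $\lambda_{t+1}=\mathrm{Proj}_\Lambda\big[(1-\beta\mu)\lambda_t-\beta g^{\pi_t}\big]$
\ENDFOR
\STATE Recovery: obtain $\pi_T$ from $\pi_{-1}$ by $J$ updates~\eqref{eq:npg} at $\lambda_T$
\STATE \textbf{Return}: $\pi_T$
\end{algorithmic}
\end{algorithm}

\paragraph{Algorithmic details.} Each update~\eqref{eq:npg} counts as one gradient evaluation, so a run costs $KT+J$ evaluations. The loop is a \texttt{PD} method when $K=1$ and approaches exact \texttt{DD} as $K$ grows.

\section{Tracking Analysis with a Single Potential}\label{sec:analysis}
We first introduce the error measure, then show that a potential built from it contracts, and finally return to Problem~\ref{prob}. Complete proofs are in Appendix~\ref{app:proofs}.

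Define the \emph{lag} of a policy $\pi$ at $\lambda\in\R^m$ by
\[
u(\pi,\lambda)\coloneqq\sqrt{\norm{V^*_\lambda-V^\pi_\lambda}_\infty/G},\qquad\text{where}\quad G\coloneqq\frac{mH^3}{8\tau}.
\]
The square root and the normalization put the lag on the same scale as distances between dual variables.

\begin{lemma}\label{lem:lag}
For every policy $\pi$ and all $\lambda,v\in\R^m$, with $\pi^+$ as in~\eqref{eq:npg},
\[
\text{(i)}\quad u(\pi^+,\lambda)\le\sqrt\gamma\;u(\pi,\lambda),\qquad\qquad
\text{(ii)}\quad u(\pi,\lambda+v)\le u(\pi,\lambda)+\norm v .
\]
\end{lemma}

The Bellman operators are used only to prove this lemma. To connect the lag with the Lagrangian, note that $\cD(\lambda)-\cL(\pi,\lambda)=V^*_\lambda(\rho)-V^\pi_\lambda(\rho)$ lies between $0$ and $G\,u(\pi,\lambda)^2$, whatever the support of $\rho$. Hence
\begin{equation}\label{eq:saddle}
\cL(\pi,\lambda^*)\;\le\;\cD^*\;\le\;\cL(\pi,\lambda)+G\,u(\pi,\lambda)^2\qquad\text{for all }\pi\text{ and all }\lambda\in\R^m_+ .
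\end{equation}

By Lemma~\ref{lem:lag}, a dual step of length $\Delta$ adds at most $\Delta$ to the lag. The same step contributes a negative term of order $\Delta^2$ to the usual bound on $\norm{\lambda_{t+1}-\lambda^*}^2$. In a suitably weighted sum the two effects cancel, so we never need to bound $\Delta$. Let
\[
N\coloneqq\frac1{1-\gamma^K}\in[1,H],\qquad \beta_{\max}\coloneqq\frac1{32GN^2}=\frac{\tau}{4mH^3N^2}.
\]

\begin{lemma}\label{lem:potential}
Under Assumption~\ref{ass}, if $0<\beta\le\beta_{\max}$, then for $0\le t<T$,
\[
\Psi_{t+1}\le(1-\beta\mu)\,\Psi_t,\qquad\text{where}\quad\Psi_t\coloneqq4N\norm{\lambda_t-\lambda^*}^2+u(\pi_{t-1},\lambda_t)^2 .
\]
\end{lemma}

Thus the iterates eventually have a small lag at $\lambda^*$. By Lemma~\ref{lem:lag}(ii) and~\eqref{eq:saddle}, for such a policy $\lambda^*$ nearly minimizes $\cL(\pi,\cdot)$ locally, and convexity extends this to more distant points. Comparing with $0$ bounds the reward, and comparing with $\lambda^*$ plus the $i$-th unit vector bounds the $i$-th constraint.

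\begin{lemma}\label{lem:convert}
Under Assumption~\ref{ass}, if $u(\pi,\lambda^*)\le\delta$ for some $\delta\in(0,1]$, then
\[
V^{\pi^*}_r(\rho)-V^\pi_r(\rho)\le\tau H\ln A+4B^2G\delta,\qquad b_i-V^\pi_{c_i}(\rho)\le2\mu B+4G\delta\quad\forall i\in[m].
\]
\end{lemma}

Combining the three lemmas gives the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, let $\eps,\tau,\mu\in(0,1]$ and $\ell\coloneqq\ln\frac{24mH^4B^3}{\tau\eps}$. Run Algorithm~\ref{alg} with (i) any $\pi_{-1}$ and any $K\ge1$, (ii) any $\beta\in(0,\beta_{\max}]$ and (iii) $T\ge2\ell/(\beta\mu)$, $J\ge2H\ell$. Then the returned policy $\pi=\pi_T$ and the last policy of the loop $\pi=\pi_{T-1}$ both satisfy
\[
V^{\pi^*}_r(\rho)-V^\pi_r(\rho)\le\tau H\ln A+\eps,\qquad b_i-V^\pi_{c_i}(\rho)\le2\mu B+\eps\quad\forall i\in[m].
\]
\end{theorem}

For $\tau=\mu=\eps$ we have $\beta_{\max}=\Theta(\eps)$. Taking the smallest admissible $T$ and $J$ gives the following rates.

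\begin{corollary}\label{cor:rates}
Under Assumption~\ref{ass}, fix $K\ge1$, and for $\eps\in(0,1)$ let $\tau=\mu=\eps$. From any initial policy and with $J=\cO(\ln(1/\eps))$, Algorithm~\ref{alg} returns an $\cO(\eps)$-optimal policy, where
\begin{enumerate}
\item[(a)] for $\beta=\eps^{3/2^K}\beta_{\max}=\Theta(\eps^{1+3/2^K})$, both $T$ and the number of gradient evaluations are $\tO(1/\eps^{2+3/2^K})$;
\item[(b)] for $\beta=\beta_{\max}$, both $T=\lceil8mH^3N^2\ell/\eps^2\rceil$ and the number of gradient evaluations are $\tO(1/\eps^2)$.
\end{enumerate}
\end{corollary}

\paragraph{Comparison to prior work.}
Part (a) is Theorem~4 of \citet{lu} with the warm-start hypothesis removed.\footnote{Their statement displays $T$ without a logarithmic factor. Their proof (Appendix E.3) and their count of gradient evaluations both include that factor, as we do.} Any other constant in $\beta=\Theta(\eps^{1+3/2^K})$ is also admissible once $\eps$ is small. The choice $K=1$, $\beta=\eps^3\beta_{\max}$ gives their Theorem~3. Part (b) shows that one inner step already attains the rate of their Theorem~2, which uses $\cO(\ln(1/\eps))$ inner steps. In our bound, a larger $K$ improves only the dependence of $T$ on the horizon, through $N$. \citet{li} used the same two regularizers earlier and reached $\tO(1/\eps)$ by acceleration. Their method solves the inner problems accurately, assumes ergodicity and outputs a policy built from averaged occupancy measures.

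The proof of Theorem~4 in \citet{lu} uses Danskin's theorem, a Lipschitz bound on the dual gradient (their Lemma~2), the KKT conditions (Lemma~6), co-coercivity (Lemma~7), a gradient-bias bound (Lemma~10) and a superlinear recursion (Lemma~11) with its basin induction. The recovery phase further uses Pinsker's inequality and the convergence theorem of \citet{cen}. Lemmas~\ref{lem:lag}--\ref{lem:convert} replace all of these steps.

Several of our ingredients are known. Lemma~\ref{lem:lag}(i) is the usual contraction of soft policy iteration~\citep{geist,cen}. The first half of the proof of Lemma~\ref{lem:lag}(ii) derives a state-wise form of the coverage-free smoothness found by \citet{lu}, who also use Hoeffding's lemma, at a different step. The second half is the classical argument that a non-negative smooth function has a Lipschitz square root~\citep{glaeser,srebro}. Recursions of the form ``contraction plus drift'' appear in \citet[Lemma~9]{lu} and, for inverse reinforcement learning, in \citet{zeng}. Measuring inexactness by the inner objective value follows \citet{devolder}. Coupling an outer distance with an inner error follows \citet{du} and \citet{han}, and cancelling the squared step length is familiar from single-loop min-max and bilevel optimization~\citep{zhang,chen}. What we add is the choice of the lag as the only error measure, and its use for both tracking and primal recovery.

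\section{Conclusion}
The square root of the soft sub-optimality contracts under \texttt{E-NPG} and is Lipschitz in the dual variable. These two properties give a short proof of the last-iterate theorem of \citet{lu} and improve its rate to $\tO(1/\eps^2)$ for every fixed number of inner steps. We have treated only $\mu>0$ and $\eta=(1-\gamma)/\tau$. We do not know whether the factor $(1-\gamma)^5$ in the step-size for $K=1$ is necessary.

\newpage
\appendix
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:lag}}
\begin{proof}
(i) Let $W\coloneqq\cT_\lambda V^\pi_\lambda$. By Proposition~\ref{prop}(a), $W=\cT^{\pi^+}_\lambda V^\pi_\lambda$ and $W\ge\cT^\pi_\lambda V^\pi_\lambda=V^\pi_\lambda$. Monotonicity gives $\cT^{\pi^+}_\lambda W\ge W$, so $V^{\pi^+}_\lambda\ge W$ by~\eqref{eq:compare}. Therefore
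\[
0\le V^*_\lambda-V^{\pi^+}_\lambda\le\cT_\lambda V^*_\lambda-\cT_\lambda V^\pi_\lambda\le\gamma\norm{V^*_\lambda-V^\pi_\lambda}_\infty .
\]

(ii) Let $p\coloneqq\pi^*_\lambda$. For a state $s$, the numbers $X(a)\coloneqq\ip{v,Q^p_c(s,a)}$ lie in an interval of length $H\norm v_1\le H\sqrt m\norm v$. Their mean under $p(\cdot|s)$ is $\ip{v,V^p_c(s)}$. By~\eqref{eq:affine}, $Q^p_{\lambda+v}(s,a)=Q^*_\lambda(s,a)+X(a)$, so
\begin{align*}
(\cT_{\lambda+v}V^p_{\lambda+v})(s)
&=V^*_\lambda(s)+\tau\ln\E_{a\sim p(\cdot|s)}\exp(X(a)/\tau)\tag{Proposition~\ref{prop}(c)}\\
&\le V^*_\lambda(s)+\ip{v,V^p_c(s)}+\frac{mH^2\norm v^2}{8\tau}\tag{Hoeffding's lemma}\\
&=V^p_{\lambda+v}(s)+G\norm v^2/H .
\end{align*}
This holds at every state, so~\eqref{eq:compare} and~\eqref{eq:affine} give
\begin{equation}\label{eq:smooth}
V^*_{\lambda+v}\le V^*_\lambda+\ip{v,V^p_c}+G\norm v^2\qquad\text{for all }v\in\R^m .
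\end{equation}
Now fix $s$, and set $f(v)\coloneqq(V^*_{\lambda+v}(s)-V^\pi_{\lambda+v}(s))/G$ and $z\coloneqq(V^p_c(s)-V^\pi_c(s))/(2G)$. Subtracting~\eqref{eq:affine} from~\eqref{eq:smooth},
\[
0\le f(v)\le f(0)+2\ip{z,v}+\norm v^2\qquad\text{for all }v\in\R^m .
\]
The choice $v=-z$ shows that $\norm z^2\le f(0)$. By Cauchy--Schwarz, $f(v)\le(\sqrt{f(0)}+\norm v)^2$ for every $v$. Taking square roots and maximizing over $s$ proves (ii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:potential}}
From here on, write $x_t\coloneqq\norm{\lambda_t-\lambda^*}$, $u_t\coloneqq u(\pi_{t-1},\lambda_t)$ and $\Delta_t\coloneqq\norm{\lambda_{t+1}-\lambda_t}$, so that $\Psi_t=4Nx_t^2+u_t^2$.
\begin{proof}
We first bound the lag. Lemma~\ref{lem:lag} gives $u_{t+1}\le u(\pi_t,\lambda_t)+\Delta_t\le\gamma^{K/2}u_t+\Delta_t$. Moreover, $\gamma^{K/2}=\sqrt{1-1/N}\le1-\frac1{2N}$. By convexity of the square,
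\begin{equation}\label{eq:lagstep}
u_{t+1}^2\le\Big(\big(1-\tfrac1{2N}\big)u_t+\tfrac1{2N}\cdot2N\Delta_t\Big)^2\le\big(1-\tfrac1{2N}\big)u_t^2+2N\Delta_t^2 .
\end{equation}

We next bound the distance. Let $y\coloneqq(1-\beta\mu)\lambda_t-\beta g^{\pi_t}$. Expanding the squares shows that
\[
\norm{\lambda-y}^2=(1-\beta\mu)\norm{\lambda-\lambda_t}^2+2\beta\cL(\pi_t,\lambda)+C,
\]
where $C$ does not depend on $\lambda$. Since $\lambda_{t+1}$ is the projection of $y$ onto the convex set $\Lambda$, and $\lambda^*\in\Lambda$,
\begin{align}
x_{t+1}^2&\le\norm{\lambda^*-y}^2-\norm{\lambda_{t+1}-y}^2\notag\\
&=(1-\beta\mu)(x_t^2-\Delta_t^2)+2\beta\big(\cL(\pi_t,\lambda^*)-\cL(\pi_t,\lambda_{t+1})\big)\notag\\
&\le(1-\beta\mu)(x_t^2-\Delta_t^2)+2\beta G\,u_{t+1}^2,\label{eq:dualstep}
\end{align}
where the last step is~\eqref{eq:saddle}.

Finally, $\beta\le\beta_{\max}$ and $\tau,\mu\le1$ imply $8N\beta G\le\frac1{4N}$ and $\beta\mu\le\frac1{4N}\le\frac14$. Using~\eqref{eq:dualstep} and then~\eqref{eq:lagstep},
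\begin{align}
\Psi_{t+1}&\le(1-\beta\mu)\,4Nx_t^2-3N\Delta_t^2+\big(1+\tfrac1{4N}\big)u_{t+1}^2\notag\\
&\le(1-\beta\mu)\,4Nx_t^2-3N\Delta_t^2+\big(1-\tfrac1{4N}\big)u_t^2+\tfrac52N\Delta_t^2.\label{eq:combine}
\end{align}
The right-hand side is at most $(1-\beta\mu)\Psi_t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:convert}}
\begin{proof}
Let $\lambda\in\R^m_+$ and $\lambda'\coloneqq(1-\delta)\lambda^*+\delta\lambda\in\R^m_+$. By Lemma~\ref{lem:lag}(ii), $u(\pi,\lambda')\le\delta(1+\norm{\lambda-\lambda^*})$. Using both sides of~\eqref{eq:saddle} and the convexity of $\cL(\pi,\cdot)$,
\[
\cD^*-G\delta^2(1+\norm{\lambda-\lambda^*})^2\le\cL(\pi,\lambda')\le(1-\delta)\cD^*+\delta\cL(\pi,\lambda).
\]
Rearranging and dividing by $\delta$,
\begin{equation}\label{eq:global}
\cD^*\le\cL(\pi,\lambda)+G\delta(1+\norm{\lambda-\lambda^*})^2 .
\end{equation}
For the reward, take $\lambda=0$. Since $\pi^*$ is feasible and $1+\norm{\lambda^*}\le2B$,
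\[
V^{\pi^*}_r(\rho)\le\cL(\pi^*,\lambda^*)\le\cD^*\le V^\pi_0(\rho)+4B^2G\delta\le V^\pi_r(\rho)+\tau H\ln A+4B^2G\delta .
\]
For constraint $i$, take $\lambda=\lambda^*+e_i$ in~\eqref{eq:global}, where $e_i$ is the $i$-th unit vector. Since $\cL(\pi,\lambda^*)\le\cD^*$,
\[
-4G\delta\le\cL(\pi,\lambda^*+e_i)-\cL(\pi,\lambda^*)=g^\pi_i+\mu\big(\lambda^*_i+\tfrac12\big)\le g^\pi_i+2\mu B.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $\delta\coloneqq\tau\eps/(mH^3B^2)\le1$. Then $4G\delta\le4B^2G\delta=\eps/2$, so by Lemma~\ref{lem:convert} it suffices to show that both policies have lag at most $\delta$ at $\lambda^*$.

By~\eqref{eq:bounded}, $x_0\le B$. For any initial policy, $u_0^2\le H(1+\ln A)/G\le8B$. Hence $\sqrt{\Psi_0}\le4HB$. The choices of $T$ and $J$, together with Lemma~\ref{lem:potential}, give $\sqrt{\Psi_T}\le\exp(-\ell)\sqrt{\Psi_0}$ and $\gamma^{J/2}\le\exp(-\ell)$. Both $u_t$ and $2x_t$ are at most $\sqrt{\Psi_t}$, and $\norm{\lambda_T-\lambda_0}\le x_0+x_T$. Thus Lemma~\ref{lem:lag} yields
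\begin{align}
u(\pi_{T-1},\lambda^*)&\le u_T+x_T\le2\sqrt{\Psi_T},\label{eq:last}\\
u(\pi_T,\lambda^*)&\le\gamma^{J/2}u(\pi_{-1},\lambda_T)+x_T\le\gamma^{J/2}(u_0+x_0)+2x_T\le2\gamma^{J/2}\sqrt{\Psi_0}+\sqrt{\Psi_T}.\label{eq:recover}
\end{align}
Each right-hand side is at most $3\exp(-\ell)\cdot4HB=\delta/2$.
\end{proof}

\section{Handling Linear Function Approximation}\label{app:fa}
We first allow a uniform error in the soft state-action values, and then bound this error for log-linear policies. As in \citet{lu}, the dual update uses the exact slack $g^{\pi_t}$.

\begin{corollary}\label{cor:fa}
Suppose that every update~\eqref{eq:npg} uses an estimate $\hat Q$ in place of $Q^\pi_\lambda$, with $\norm{\hat Q-Q^\pi_\lambda}_\infty\le\cE$. Then Theorem~\ref{thm:main} still holds, provided that
\[
\cE\le\frac{\tau\eps}{32\,mH^3B^2}\sqrt{\frac{\beta\mu}{N}} .
\]
\end{corollary}
\begin{proof}
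Let $\pi^+\propto\exp(\hat Q/\tau)$, $W\coloneqq\cT_\lambda V^\pi_\lambda$ and $\xi\coloneqq\cE^2/(2\tau)$. At each state, $\tau\ln\sum_a\exp(\hat Q/\tau)=\ip{\pi^+,\hat Q}+\tau\cH(\pi^+)$. By Hoeffding's lemma,
\[
W=\ip{\pi^+,\hat Q}+\tau\cH(\pi^+)+\tau\ln\E_{a\sim\pi^+}\exp\big((Q^\pi_\lambda-\hat Q)/\tau\big)\le\cT^{\pi^+}_\lambda V^\pi_\lambda+\xi .
\]
Since $W\ge V^\pi_\lambda$, we get $\cT^{\pi^+}_\lambda W\ge W-\xi$, and so $V^{\pi^+}_\lambda\ge W-H\xi$ by~\eqref{eq:compare}. As in Lemma~\ref{lem:lag}(i), it follows that $u(\pi^+,\lambda)^2\le\gamma\,u(\pi,\lambda)^2+H\xi/G$. Because $H^2\xi/G\le4\cE^2$, the lag after $k$ updates is at most $\gamma^{k/2}u(\pi,\lambda)+2\cE$.

Hence~\eqref{eq:lagstep} holds with $\Delta_t+2\cE$ in place of $\Delta_t$, while~\eqref{eq:dualstep} is unchanged. The last term of~\eqref{eq:combine} becomes $\frac52N(\Delta_t+2\cE)^2\le3N\Delta_t^2+60N\cE^2$. Thus $\Psi_{t+1}\le(1-\beta\mu)\Psi_t+60N\cE^2$, and
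\[
\sqrt{\Psi_T}\le\exp(-\ell)\sqrt{\Psi_0}+8\cE\sqrt{N/(\beta\mu)} .
\]
Inequality~\eqref{eq:last} is unchanged and~\eqref{eq:recover} gains a term $2\cE$. With $\delta$ as in the proof of Theorem~\ref{thm:main}, both lags are at most $\delta/2+16\cE\sqrt{N/(\beta\mu)}\le\delta$, and Lemma~\ref{lem:convert} applies.
\end{proof}

We now specialize to the coreset update \texttt{Q-E-NPG} of \citet[Appendix~A]{lu}. Let the features $\varphi(s,a)$ span $\R^d$ (otherwise restrict to their span), and let $\varsigma$ and $\Sigma$ be as in Lemma~\ref{lem:kw}. The update takes $\hat Q=\ip{\varphi,w}$, where $w$ minimizes $F(w)\coloneqq\E_\varsigma(Q^\pi_\lambda-\ip{\varphi,w})^2$ to within $\eps_{\rm opt}$. Assume, as they do, that at each update some $w^\circ$ satisfies $\norm{Q^\pi_\lambda-\ip{\varphi,w^\circ}}_\infty\le\eps_{\rm bias}$.

If $\hat w$ minimizes $F$ exactly, then $\norm{w'-\hat w}_\Sigma^2=F(w')-F(\hat w)$ for all $w'$. Applying this to $w$ and $w^\circ$ gives $\norm{w-w^\circ}_\Sigma\le\sqrt{\eps_{\rm opt}}+\eps_{\rm bias}$. By Cauchy--Schwarz, we may therefore take
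\[
\cE=(1+\sqrt d)\,\eps_{\rm bias}+\sqrt{d\,\eps_{\rm opt}} .
\]

\paragraph{Comparison to prior work.} With $\tau=\mu=\eps$ and $\beta=\beta_{\max}$, Corollary~\ref{cor:fa} tolerates $\cE=\Theta(\eps^3)$. Hence $\eps_{\rm bias}=\cO(\eps^3)$ and $\eps_{\rm opt}=\cO(\eps^6)$, with small enough constants, give the rate $\tO(1/\eps^2)$. With the smaller step-size of Corollary~\ref{cor:rates}(a), the tolerance is $\Omega(\eps^{3.75})$. This covers the conditions $\eps_{\rm bias}=\cO(\eps^4)$ and $\eps_{\rm opt}=\cO(\eps^8)$ of \citet[Corollary~1]{lu}, so that result also follows, without its warm start.

\section{External Results}
Besides Proposition~\ref{prop}, we use the two results below. The second is needed only for log-linear policies.

\begin{lemma}[\citealp{hoeffding}]
If a random variable $X$ takes values in an interval of length $L$, then $\tau\ln\E\exp(X/\tau)\le\E X+L^2/(8\tau)$ for every $\tau>0$.
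\end{lemma}

\begin{lemma}[\citealp{kw}]\label{lem:kw}
If finitely many vectors $\varphi(s,a)$ span $\R^d$, then there is a distribution $\varsigma$ on the pairs $(s,a)$ such that $\Sigma\coloneqq\E_\varsigma[\varphi\varphi^\top]$ is invertible and $\varphi(s,a)^\top\Sigma^{-1}\varphi(s,a)\le d$ for all $(s,a)$.
\end{lemma}

\end{document}
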